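# The Gaussian Multiple Access Wire-Tap Channel with Compromised Helpers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the degraded Gaussian multiple access wire-tap channel of Tekin and Yener, with wire-tapper gain $h<1$. Users of total power $P$ send messages, and $m$ helpers, each of power $Q$, only jam. The wire-tapper learns the codewords of $t$ users, and the legitimate parties do not know which. This requirement lies between collective and individual secrecy. Put $g=m-t$ and $C(x)=\frac12\log(1+x)$, and assume $hQ\ge2$ and $1\le g\le m/2$. We prove that the collective $\delta$-secrecy sum-rate expression for $g$ trusted helpers,
$$\min\Big\{C(P),\ \tfrac1\delta\Big[C(P)-C\Big(\tfrac{hP}{1+hgQ}\Big)\Big]\Big\},$$
is achievable for all $\delta\in[0,1]$ if and only if
$$h+\frac1{gQ}\le\frac1{1+P}+\frac1{mQ}.$$
Under this condition it is the sum capacity when $P\ge1$. If every message-carrying user has power at least 1, we also obtain the perfect secrecy capacity region. The scheme aligns the helpers on a lattice, and the converse holds for all codes. In contrast, if each helper sends a codeword that the receiver decodes, plus white Gaussian noise, the whole benefit of jamming is lost as $m\to\infty$ with $g$ fixed.

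## I. Introduction

The information theoretic study of secrecy began with Shannon [1]. Wyner [2] showed that a noisier channel to the wire-tapper can replace a key. Leung-Yan-Cheong and Hellman [3] solved the Gaussian case, and Csiszár and Körner [4] removed the assumption of degradedness.

Tekin and Yener [5] introduced the Gaussian multiple access wire-tap channel (GMAC-WT) with two secrecy measures. Under the *collective* measure the wire-tapper has only its channel output. Under the *individual* measure it also has the codewords of all other users. They showed that the two measures have the same sum capacity. They also observed that a user with nothing to send can protect the others by transmitting random codewords. This help assumes that nobody is compromised, and under the individual measure it disappears.

Such helpers were studied further in [6], [7]. Ekrem and Ulukus [8] gave outer bounds within half a bit for the degraded channel, and Chou and Yener [9] considered selfish users. Xu, Caire and Pan [10] found that the region of [6] for mixed secret and open messages needs correction, so we prove our achievability claims directly. Structured jamming was developed by He and Yener [11], Xie and Ulukus [12], and Babaheidarian and Salimi [13]. In those works the helpers are trusted, and the advantage of structure comes from differences between the gains to the receiver and to the wire-tapper.

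In this paper we ask how far the collective guarantee of [5] can be strengthened toward the individual one without losing rate. We keep the degraded channel with equal gains and let an unknown set of $t$ users be compromised. For equal-power helpers with $hQ\ge2$, of which at least half but not all may be compromised, we prove the following.

- Under the condition in the abstract, lattice jamming achieves the rates of $g$ trusted helpers (Theorem 1). These rates give the sum capacity if $P\ge1$, and the perfect secrecy capacity region if each message-carrying user has power at least 1 (Theorem 4).
- If the condition fails, no code achieves the trusted-helper expression at the secrecy level where its two terms meet (Theorem 6).
- Helpers that are decoded separately, as in [5], or that send Gaussian noise, as in [6], become useless as their number grows with $g$ fixed (Theorem 3).

The scheme combines lattice decoding of a sum [14], [15] with dithered lattice Gaussian signals [16]. The converse uses the entropy continuity theorem of Polyanskiy and Wu [17]. Its main step is a sharp lower bound on the information carried by the sum of the jamming signals. Sums of codewords of random linear codes were analyzed in [18], whereas our bound assumes no algebraic structure.

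Throughout, signals are vectors in $\mathbb R^n$ and logarithms are natural. We write $H$ for entropy, $\mathsf h$ for differential entropy, and $\mathcal E(X)=e^{2\mathsf h(X)/n}/(2\pi e)$ for entropy power. The vector $N_v$ has i.i.d. $\mathcal N(0,v)$ components and is independent of everything else unless stated otherwise. For a set $\mathcal S$ of users, $X_{\mathcal S}$ is the tuple of their codewords and $\Sigma_{\mathcal S}$ is the sum. For powers and rates, a set subscript denotes a sum.

## II. System Model and Problem Statement

The set $\mathcal K$ of $K$ users consists of data users $\mathcal L$ and $m$ helpers $\mathcal H$. Data user $k$ has a uniform message $W_k$ and power $P_k>0$, and $P=P_{\mathcal L}$. Each helper has power $Q$ and no message. All users encode independently, with private randomness, and each transmitted vector must meet its power constraint. After scaling the wire-tapper's output, the degraded channel of [5] is
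$$Y=\Sigma_{\mathcal K}+N_1,\qquad Z=\Sigma_{\mathcal K}+N_{\sigma^2},\qquad \sigma^2=1/h>1 .$$

### A. The Secrecy Measure

We fix $t$ and require
$$H(W_{\mathcal S}\mid X_{\mathcal T},Z)\ge\delta H(W_{\mathcal S})-n\epsilon \tag{1}$$
for all $\mathcal S\subseteq\mathcal L$ and all $\mathcal T\subseteq\mathcal K\setminus\mathcal S$ with $|\mathcal T|\le t$. The case $t=0$ is the collective measure, and $t=K-1$ is the individual measure. Compromised users follow the protocol, but their codewords are revealed.

### B. Achievable Rates

**Definition 1.** The rates $(R_k)_{k\in\mathcal L}$ are *achievable with $\delta$-secrecy* if, for every $\epsilon>0$ and all large $n$, some code has message rates at least $R_k-\epsilon$, error probability at most $\epsilon$, and satisfies (1). The largest achievable sum-rate is $C_{sum}(\delta)$.

The achievable set is closed, so this maximum exists. Our upper bounds use only expected powers. In proving them we subtract the mean of each input, which does not increase its expected power.

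### C. Some Preliminary Definitions

We take $t<m$ and put
$$g=m-t,\qquad B=\sigma^2+gQ,$$
$$\bar C(\delta)=\min\Big\{C(P),\ \frac{C(P)-C(P/B)}{\delta}\Big\},\qquad \delta_0=1-\frac{C(P/B)}{C(P)} .$$
The function $\bar C$ is the constraint for the set $\mathcal L$ in the collective region of [5] when $g$ trusted helpers are present. Its two terms meet at $\delta_0$. Our results depend on the condition
$$h+\frac1{gQ}\le\frac1{1+P}+\frac1{mQ}. \tag{2}$$
It implies $1+P\le\sigma^2$, and reduces to this inequality when $t=0$.

## III. Achievable $\delta$-Secrecy Rates

### A. Lattice Jamming

**Theorem 1.** *Assume $hQ\ge2$, $1\le g\le m$, and (2). Let $a_k>r_k\ge0$ satisfy*
$$a_{\mathcal S}\le C(P_{\mathcal S}),\quad r_{\mathcal S}\le C(P_{\mathcal S}/B)\quad\forall\mathcal S\subseteq\mathcal L,\qquad r_{\mathcal L}=C(P/B). \tag{3}$$
*Then all rates with $R_k\le a_k$ and $\delta R_k\le a_k-r_k$ are achievable with $\delta$-secrecy.*

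*Proof.* Define
$$\frac1{v_1}=\frac1{1+P}+\frac1{mQ},\qquad \frac1{v_2}=h+\frac1{gQ}.$$
The hypotheses give $v_1\le v_2<\sigma^2\le Q/2$ and $Q>P$. Lower the $P_k$ slightly, and then lower $Q$ by a much smaller amount. The polytopes in (3) vary continuously, so this costs arbitrarily little rate. Keeping the same notation, we may assume that $v_1<v_2<Q/2$, that $Q>P$, and that all powers are strictly below their constraints.

Fix $v\in(v_1,v_2)$. By [19], some lattices are simultaneously good for packing and for Gaussian noise. After scaling, this gives lattices $\Lambda\subset\mathbb R^n$ of covolume $(2\pi ev)^{n/2}$ with two properties:

- The packing radius is at least $\sqrt{nv}/3$ for large $n$.
- For every fixed $w<v$, the lattice point nearest to $N_w$ is $0$ with probability tending to 1.

Such lattices also flatten any larger Gaussian noise, an idea used in [16].

**Lemma 2.** *For $s\ge v$, $\ \mathsf h(N_s\bmod\Lambda)\ge\frac n2\log(2\pi ev)-o(n)$.*

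*Proof.* Fix $w<v$. Let $\lambda$ be the lattice point nearest to $N_w$, and let $\eta=\Pr(\lambda\ne0)\to0$. Since $\|\lambda\|\le2\|N_w\|$, we have $E[\|\lambda\|^2\mid\lambda\neq0]\le4nw/\eta$. Add to $\lambda$ an independent vector uniform on the ball of radius $\sqrt{nv}/3$, and apply the Gaussian maximum entropy bound. This gives $H(\lambda\mid\lambda\ne0)=O(n\log(2/\eta))$, and hence $H(\lambda)=o(n)$. Therefore
$$\mathsf h(N_w\bmod\Lambda)\ge\mathsf h(N_w)-H(\lambda)=\tfrac n2\log(2\pi ew)-o(n).$$
Adding independent noise on $\mathbb R^n/\Lambda$ cannot reduce entropy. Let $w\uparrow v$. ∎

**Coding scheme.** Fix a small $\epsilon>0$.

1. Helper $j$ sends $X_j\sim\mathcal N(0,QI)$. The residues $U_j=X_j\bmod\Lambda$ are known to everyone. We will later fix $U=(U_j)_{j\in\mathcal H}$ as part of the code.
2. Data user $k$ has an i.i.d. $\mathcal N(0,P_k)$ codebook. It is indexed by independent uniform bit strings $(W_k^s,D_k)$ of rates $a_k-r_k-\epsilon$ and $r_k$. Let $\mathcal C$ denote all these codebooks.
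3. The message fills $W_k^s$ first and then $D_k$, up to rate $\min\{R_k,a_k-\epsilon\}$. The unused bits are private randomness.

**Reliability.** The receiver knows the coset of $\Lambda$ that contains $\Sigma_{\mathcal H}$. Put $c=mQ/(mQ+1+P)$. Averaged over $(U,\mathcal C)$, the vector $cY-\Sigma_{\mathcal H}$ is white Gaussian with variance $v_1<v$. Rounding $cY$ to the known coset therefore recovers $\Sigma_{\mathcal H}$ with probability tending to 1. The receiver subtracts it and decodes all pairs $(W_k^s,D_k)$, by (3) and the Gaussian multiple access coding theorem.

**The residues reveal little about the jamming.** Let $\mathcal A=\{1,\dots,q\}$ be any set of $q\ge g$ helpers, and let $J=\Sigma_{\mathcal A}+N_{\sigma^2}$. The map
$$(U_1,\dots,U_q)\mapsto(\Sigma_{\mathcal A}\bmod\Lambda,\ U_1,\dots,U_{q-1})$$
is a volume-preserving bijection of $(\mathbb R^n/\Lambda)^q$. Hence
$$\mathsf h(U_{\mathcal A}\mid J)\ge\mathsf h(\Sigma_{\mathcal A}\bmod\Lambda\mid J)+\sum_{j<q}\mathsf h(U_j\mid J,\Sigma_{\mathcal A},X_1,\dots,X_{j-1}).$$
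Each term is the entropy of a shifted white Gaussian vector reduced modulo $\Lambda$. The first has variance $(h+1/(qQ))^{-1}\ge v_2$. The others have variance $Q(q-j)/(q-j+1)\ge Q/2$. By Lemma 2, the right side is at least $\frac{qn}2\log(2\pi ev)-o(n)$. Since $\mathsf h(U_{\mathcal A})\le\frac{qn}2\log(2\pi ev)$, we get $I(U;J)=o(n)$. Thus, with $B'=\sigma^2+qQ$,
$$\mathsf h(J\mid U)\ge\tfrac n2\log(2\pi eB')-o(n). \tag{4}$$

**Secrecy.** Fix $\mathcal T$. Adding helpers to $\mathcal T$ can only lower equivocations, so assume $|\mathcal T|=t$. Put $\mathcal L'=\mathcal L\setminus\mathcal T$, $P'=P_{\mathcal L'}$ and $\mathcal A=\mathcal H\setminus\mathcal T$. Then $q=g+|\mathcal T\cap\mathcal L|$, and $B'+P'\ge B+P$ because $Q>P$. The wire-tapper's useful observation is $Z'=\Sigma_{\mathcal L'}+J$.

For $\mathcal S\subseteq\mathcal L'$, (3) gives
$$r_{\mathcal S}\ge C\Big(\frac{P_{\mathcal S}}{B+P-P_{\mathcal S}}\Big)\ge C(P'/B')-C\big((P'-P_{\mathcal S})/B'\big). \tag{5}$$
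For a polymatroid with rank function $\phi$ on $\mathcal L'$, the largest coordinate sum of a point below $r$ is $\min_{\mathcal S}[r_{\mathcal S}+\phi(\mathcal L'\setminus\mathcal S)]$; see [20]. So (5) provides $0\le r'_k\le r_k$ with
$$r'_{\mathcal S}\le C(P_{\mathcal S}/B')\quad\forall\mathcal S\subseteq\mathcal L',\qquad r'_{\mathcal L'}=C(P'/B').$$

Split $D_k=(D_k',D_k'')$, where $D_k'$ has rate $(r'_k-\epsilon)^+$. Below, unindexed strings range over $\mathcal L'$. Without conditioning on $U$, the vector $J$ is exactly white Gaussian with variance $B'$. So $D'$ can be decoded from $(Z',W^s,D'',\mathcal C)$. Fano's inequality and (4) give
$$\begin{aligned}
I(W^s;Z'\mid U,\mathcal C)&\le I(W^s,D;Z'\mid U,\mathcal C)-I(D';Z'\mid W^s,D'',U,\mathcal C)\\
&\le nC(P'/B')-n(r'_{\mathcal L'}-K\epsilon)+o(n)\\
&=nK\epsilon+o(n).
\end{aligned}$$

**Fixing the code.** The leakages are nonnegative, and there are at most $2^K$ sets $\mathcal T$. By Markov's inequality, one realization of $(U,\mathcal C)$ has total leakage $O(n\epsilon)$ and vanishing probability of a decoding error or a power violation. Fix this realization. Helper $j$ now draws $X_j$ privately from its conditional law, a discrete Gaussian on $\Lambda+U_j$.

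A user whose vector would violate its constraint sends zero instead. This event has vanishing probability and the messages have entropy $O(n)$, so each equivocation changes by $o(n)$. Finally,
$$H(W_{\mathcal S}\mid X_{\mathcal T},Z)\ge n\sum_{k\in\mathcal S}\min\{R_k,a_k-r_k\}-O(n\epsilon)\ge\delta H(W_{\mathcal S})-O(n\epsilon).\qquad∎$$

Taking $a_k=(P_k/P)\,C(P)$ and $r_k=(P_k/P)\,C(P/B)$, which satisfy (3) by concavity, shows that
$$C_{sum}(\delta)\ge\bar C(\delta)\quad\text{for all }\delta \tag{6}$$
under the hypotheses of Theorem 1.

### B. Jamming Without Alignment

Call a sequence of codes *unaligned* if each helper sends $X_j=X_j'+G_j$, where:

- $X'_j$ comes from a codebook of size $e^{O(n)}$, and the receiver can recover it with vanishing error probability;
- $G_j$ is independent Gaussian noise with independent components, whose variances may depend on time and may be zero.

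Here we impose the power constraints only in expectation. The class includes the superposition and time-division schemes of [5] and the noise jamming of [6].

**Theorem 3.** *For $1\le g\le m$, every sum-rate achieved with $\delta$-secrecy by unaligned codes satisfies*
$$\delta R_{\mathcal L}\le C(P)-C(hP)+\frac gm\,C(P+mQ).$$

*Proof.* Fano's inequality gives $\sum_jH(X'_j)\le nC(P+mQ)+o(n)$. So some set $\mathcal A$ of $g$ helpers has $H(X'_{\mathcal A})\le\frac gm nC(P+mQ)+o(n)$.

Let $V=\Sigma_{\mathcal L}+\sum_{j\in\mathcal A}G_j+N_1$ and $V'=V+N_{\sigma^2-1}$. The output $Y$ is $V$ plus an independent vector, so $H(W_{\mathcal L}\mid V)=o(n)$. With $\mathcal T=\mathcal H\setminus\mathcal A$,
$$H(W_{\mathcal L}\mid X_{\mathcal T},Z)\le H(X'_{\mathcal A})+H(W_{\mathcal L}\mid V')\le H(X'_{\mathcal A})+I(\Sigma_{\mathcal L};V\mid V')+o(n).$$
Let $p_i$ and $b_i$ be the signal power and the added noise variance at time $i$. The converse for the Gaussian wire-tap channel [3] bounds the mutual information by
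$$\sum_i\Big[C\Big(\frac{p_i}{1+b_i}\Big)-C\Big(\frac{p_i}{\sigma^2+b_i}\Big)\Big].$$
Each term is nonincreasing in $b_i$. At $b_i=0$ it is concave and increasing in $p_i$. The sum is therefore at most $n[C(P)-C(hP)]$. ∎

As $m\to\infty$ with $g$ fixed, this bound tends to $C(P)-C(hP)$, which the data users attain without any helpers.

## IV. $\delta$-Secrecy Sum Capacity

**Theorem 4.** *Assume $hQ\ge2$, $1\le g\le m/2$, and (2).*

*(a) If $P\ge1$, then $C_{sum}(\delta)=\bar C(\delta)$ for all $\delta\in[0,1]$.*

*(b) If $P_k\ge1$ for all $k\in\mathcal L$, the capacity region for $\delta=1$ is*
$$\Big\{(R_k):\ 0\le R_{\mathcal S}\le C(P_{\mathcal S})-C\Big(\frac{P_{\mathcal S}}{B+P-P_{\mathcal S}}\Big)\quad\forall\mathcal S\subseteq\mathcal L\Big\}. \tag{7}$$

*Both answers are unchanged if the compromised users are a fixed, known set of $t$ helpers.*

*Proof.* Achievability in (a) is (6). For (b), the right side of (7) is a concave increasing function of $P_{\mathcal S}\in[0,P]$, since $1+P\le B$. The region is thus a polymatroid. Order the data users arbitrarily and put
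$$a_k=C\Big(\frac{P_k}{1+\sum_{j<k}P_j}\Big),\qquad r_k=C\Big(\frac{P_k}{B+\sum_{j>k}P_j}\Big).$$
These satisfy (3), with $a_k>r_k$, and $(a_k-r_k)$ is the corner of (7) for this order. The conditions (3) are convex, so Theorem 1 gives the whole region.

For the converse we use an auxiliary inequality, proved by the score function method of Stam and Blachman [21].

**Lemma 5.** *Let $X,J$ be independent and centered, with $E\|X\|^2\le np$ and $E\|J\|^2\le nq$. Put $\beta=\sigma^2+q$. If $h(1+p)/p+1/\beta\le1$, then*
$$I(X;X+N_1)-I(X;X+J+N_{\sigma^2})\le n[C(p)-C(p/\beta)].$$

*Proof.* Put $\alpha=1+p$ and $\gamma=\alpha+\beta-1$. Couple the noises as $N=N_1$ and $N'=N+N_{\sigma^2-1}$, and set
$$V_1=X+N,\qquad V_2=J+N',\qquad V_3=X+V_2.$$
Let $D_1,D_2,D_3$ be their divergences from centered white Gaussians with variances $\alpha,\beta,\gamma$. The left side of the claim equals
$$\frac n2\log\frac{\alpha\beta}\gamma+\Big[\frac{E\|V_1\|^2}{2\alpha}+\frac{E\|V_2\|^2}{2\beta}-\frac{E\|V_3\|^2}{2\gamma}-\frac n2\Big]-(D_1+D_2-D_3).$$
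The first term is the claimed bound. The bracket is nondecreasing in $E\|X\|^2$ and $E\|J\|^2$, and it vanishes at full power. It remains to show $D_3\le D_1+D_2$.

Let $s_i$ be the gradient of the log-density of $V_i$, evaluated at $V_i$. Define the centered vectors
$$\rho_1=s_1+V_1/\alpha,\qquad\rho_2=s_2+V_2/\beta,\qquad\rho_3=s_3+V_3/\gamma .$$
The convolution identity for scores gives $E[s_1|V_3]=E[s_2|V_3]=-E[N|V_3]=s_3$. Since $V_1+V_2=V_3+N$, it follows that
$$\gamma\rho_3=E[\alpha\rho_1+\beta\rho_2\mid V_3].$$

Put $x_i^2=E\|\rho_i\|^2$. Given the noises, $\rho_1$ and $\rho_2$ are independent, so
$$E\langle\rho_1,\rho_2\rangle=E\big\langle E[\rho_1|N],\,E[\rho_2|N']\big\rangle\le\sqrt h\,x_1x_2 .$$
The inequality holds because the maximal correlation of the Gaussian vectors $N$ and $N'$ is $\sqrt h$. Therefore
$$\gamma^2x_3^2\le\alpha^2x_1^2+\beta^2x_2^2+2\alpha\beta\sqrt h\,x_1x_2\le\gamma(\alpha x_1^2+\beta x_2^2). \tag{8}$$
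The last step needs $(\alpha-1)(\beta-1)\ge h\alpha\beta$, which is the hypothesis.

Apply (8) with $X$ replaced by $e^{-\tau}X+\sqrt{1-e^{-2\tau}}N_p$ and $J$ replaced by $e^{-\tau}J+\sqrt{1-e^{-2\tau}}N_q$. The law of each $V_i$ then follows the Ornstein–Uhlenbeck flow toward its Gaussian reference. By de Bruijn's identity, the integrals of $\alpha x_1^2$, $\beta x_2^2$ and $\gamma x_3^2$ over $\tau>0$ are $D_1$, $D_2$ and $D_3$. Hence $D_3\le D_1+D_2$. ∎

Now fix one set $\mathcal A$ of $g$ helpers, and let $\mathcal T=\mathcal H\setminus\mathcal A$. Let $\mathcal S\subseteq\mathcal L$ have $p=P_{\mathcal S}\ge1$. Put
$$X=\Sigma_{\mathcal S},\qquad J=\Sigma_{\mathcal L\setminus\mathcal S}+\Sigma_{\mathcal A},\qquad V=X+N_1,\qquad Z'=X+J+N_{\sigma^2}.$$
Both $Y$ and $Z'$ are degraded versions of $V$. By (1) and Fano's inequality,
$$n\delta R_{\mathcal S}\le I(W_{\mathcal S};V)-I(W_{\mathcal S};Z')+o(n)\le I(X;V)-I(X;Z')+o(n).$$
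Here $\beta=B+P-P_{\mathcal S}$. From (2), $g\le m/2$ and $P\ge p\ge1$,
$$\frac{h(1+p)}p\le h(1+P)\le1-\frac{1+P}{2gQ}\le1-\frac1\beta .$$
Lemma 5 therefore gives $\delta R_{\mathcal S}\le C(p)-C(p/\beta)$. Together with $R_{\mathcal L}\le C(P)$, this proves both converses. Only one set $\mathcal T$ was used, which proves the last assertion. ∎

## V. Necessity of the Power Condition

We now show that no code can improve on condition (2).

**Theorem 6.** *Assume $hQ\ge2$ and $1\le g\le m/2$, and let $P>0$. The following are equivalent:*

1. *$C_{sum}(\delta)\ge\bar C(\delta)$ for every $\delta\in[0,1]$;*
2. *$C_{sum}(\delta_0)=C(P)$;*
3. *condition (2) holds.*

*Proof.* Statement 3 implies statement 1 by (6), and statement 1 implies statement 2. To prove the remaining implication, we show that optimal secrecy forces every group of $g$ helpers to look Gaussian to the wire-tapper. Full rate forces the receiver to resolve the sum of all the helpers. These two demands are compatible only under (2).

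Call a sequence of centered vectors $V$ *full at level $a$* if
$$E\|V\|^2\le na\qquad\text{and}\qquad\mathcal E(V)\ge a-o(1).$$
The first lemma is the replacement argument of [17].

**Lemma 7.** *Let $V=V'+N_w$ be full at level $a$, with $w>0$ fixed. If $X$ is independent of $(V',N_w)$ and $E\|X\|^2=O(n)$, then $\mathsf h(X+V)=\mathsf h(X+N_a)+o(n)$.*

*Proof.* Fullness gives $D(V\|N_a)=o(n)$. Talagrand's inequality bounds the quadratic Wasserstein distance by $W_2^2(V,N_a)\le2aD(V\|N_a)$. Hence $W_2(X+V,X+N_a)=o(\sqrt n)$. By [17, Corollary 4], if $E\|A\|^2,E\|A'\|^2\le nc$, then
$$|\mathsf h(A+N_w)-\mathsf h(A'+N_w)|\le\frac{\sqrt n}w\big(3\sqrt{w+c}+4\sqrt c\big)\,W_2(A+N_w,A'+N_w).$$
Take $A=X+V'$ and $A'=X+N_{a-w}$. ∎

**Lemma 8.** *Assume $hQ\ge2$ and $1\le g\le m/2$. Let $X_j$, $j\in\mathcal H$, be independent and centered, with $E\|X_j\|^2\le nQ$. Put $Y_0=\Sigma_{\mathcal H}+N_1$ and $\hat\Sigma=E[\Sigma_{\mathcal H}|Y_0]$. Suppose that*

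*(i) $\Sigma_{\mathcal A}+N_{\sigma^2}$ is full at level $B$ whenever $|\mathcal A|=g$;*

*(ii) $E\|\Sigma_{\mathcal H}-\hat\Sigma\|^2=o(n)$.*

*Then*
$$I(\Sigma_{\mathcal H};Y_0)\ge\frac n2\log\Big(\frac mg+hmQ\Big)-o(n).$$

*Proof.* Fix $\mathcal A$ with $|\mathcal A|=g$. Put $\kappa=gQ/B$ and $v=\kappa\sigma^2$, and define
$$\tilde Y=\kappa(\Sigma_{\mathcal A}+N_{\sigma^2})+\Sigma_{\mathcal H\setminus\mathcal A}.$$
We first show that $\tilde Y$ is full at level $\ell=mQ-v$.

By (i), the first summand is full at level
$$u=\kappa^2B=gQ-v=\sigma^2\frac{x^2}{1+x},\qquad x=hgQ\ge2g.$$
Thus $u\ge\sigma^2$ if $g=1$, and $u\ge2\sigma^2$ if $g\ge2$. Since $m-g\ge g$, we can partition $\mathcal H\setminus\mathcal A$ into blocks with sizes between $g$ and $2g-1$. A block $\mathcal B$ of size $b$ then satisfies $b\sigma^2/g\le u$.

We use the generalized entropy power inequality [22, eq. (7)]. For independent vectors and a family of index sets that covers each index at most $r$ times, the entropy power of the total sum is at least $1/r$ times the sum of the entropy powers of the subset sums. Add independent noise of variance $\sigma^2/g$ to each $X_j$, $j\in\mathcal B$, and take the family of all $g$-subsets of $\mathcal B$. By (i),
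$$\mathcal E(\Sigma_{\mathcal B}+N_{b\sigma^2/g})\ge\frac bgB-o(1)=bQ+\frac{b\sigma^2}g-o(1).$$
By the ordinary entropy power inequality, $\Sigma_{\mathcal B}+N_a$ is then full at level $bQ+a$ for every $a\ge u$.

Now add the blocks to $\kappa(\Sigma_{\mathcal A}+N_{\sigma^2})$ one at a time. At each step Lemma 7 replaces the current vector by a Gaussian one, so adding a block preserves fullness and raises the level by $bQ$. The final level is $u+(m-g)Q=\ell$.

Next we estimate $\tilde Y$ from $Y_0$. With $c=\ell/(mQ)$, independence gives
$$\frac1nE\|\tilde Y-c\Sigma_{\mathcal H}\|^2\le(\kappa-c)^2gQ+(1-c)^2(m-g)Q+\kappa^2\sigma^2=\ell-2c\ell+c^2mQ=\frac{\ell v}{mQ}.$$
By (ii), replacing $\Sigma_{\mathcal H}$ by $\hat\Sigma$ changes this bound by $o(1)$. Hence
$$\mathsf h(\tilde Y\mid Y_0)\le\frac n2\log\Big(2\pi e\,\frac{\ell v}{mQ}\Big)+o(n).$$
The chain $\tilde Y\to\Sigma_{\mathcal H}\to Y_0$ is Markov. Therefore
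$$I(\Sigma_{\mathcal H};Y_0)\ge\mathsf h(\tilde Y)-\mathsf h(\tilde Y\mid Y_0)\ge\frac n2\log\frac{mQ}v-o(n),$$
and $mQ/v=m/g+hmQ$. ∎

Suppose now that statement 2 holds, and take a corresponding sequence of codes. Write $W=W_{\mathcal L}$, $X=\Sigma_{\mathcal L}$ and $V=X+N_1$, so that $Y=V+\Sigma_{\mathcal H}$. Fano's inequality gives
$$nC(P)-o(n)\le I(W;Y)\le I(X;Y)\le I(X;V)\le nC(P). \tag{9}$$
Consequently $H(W)=nC(P)+o(n)$, and $V$ is full at level $1+P$. Since $I(W;V)\ge I(W;Y)$, we also have $I(X;V\mid W)=o(n)$.

**Hypothesis (i).** Let $|\mathcal A|=g$, $J=\Sigma_{\mathcal A}+N_{\sigma^2}$ and $Z'=X+J$. Applying (1) with $\mathcal T=\mathcal H\setminus\mathcal A$ gives
$$I(W;Z')\le(1-\delta_0)H(W)+o(n)=nC(P/B)+o(n).$$
As $Z'$ is a degraded version of $V$, we have $I(X;Z'\mid W)=o(n)$. So $I(X;Z')\le nC(P/B)+o(n)$ as well.

On the other hand, $Z'$ has the law of $V+\Sigma_{\mathcal A}+N_{\sigma^2-1}$. Lemma 7 and the entropy power inequality give
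$$I(X;Z')=\mathsf h(J+N_P)-\mathsf h(J)+o(n)\ge nC\big(P/\mathcal E(J)\big)-o(n).$$
Comparing the two bounds yields $\mathcal E(J)\ge B-o(1)$, which is (i).

**Hypothesis (ii).** Lemma 7 gives
$$I(X;Y)=\mathsf h(\Sigma_{\mathcal H}+N_{1+P})-\mathsf h(Y_0)+o(n).$$
Substituting in (9), we obtain
$$I(\Sigma_{\mathcal H};Y_0)\le I(\Sigma_{\mathcal H};\Sigma_{\mathcal H}+N_{1+P})+o(n)\le nC\Big(\frac{mQ}{1+P}\Big)+o(n). \tag{10}$$
By the I-MMSE identity [23], the difference of the two mutual informations in (10) is half the integral of the minimum mean-square error of $\Sigma_{\mathcal H}$ over signal-to-noise ratios in $[1/(1+P),1]$. This error is nonincreasing, so the difference is at least
$$\frac P{2(1+P)}\,E\|\Sigma_{\mathcal H}-\hat\Sigma\|^2 .$$
The difference is $o(n)$ by (10), which proves (ii).

Lemma 8 and (10) now give
$$\frac mg+hmQ\le1+\frac{mQ}{1+P}.$$
Dividing by $mQ$ gives (2). ∎

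**Remark 1.** Suppose, in the setting of statement 2, that the receiver can also decode each helper's codeword from a codebook of size $e^{O(n)}$. Then (10) gives $\sum_jH(X_j)\le nC(mQ/(1+P))+o(n)$. Hypothesis (i) gives $H(X_{\mathcal A})\ge nC(hgQ)-o(n)$ for every $\mathcal A$ of size $g$. Averaging over $\mathcal A$, such codes require
$$(1+hgQ)^{m/g}\le1+\frac{mQ}{1+P}. \tag{11}$$

## VI. Numerical Results and Observations

Take $h=0.1$, $Q=20$ and $g=1$, so that all helpers but one may be compromised. With a single trusted helper, the sum-rate $C(P)$ is achievable at level $\delta_0$ for $P\le9$. The table shows the largest $P$ for which this remains possible when the uncompromised helper is unknown.

| Number of helpers $m$ | All codes (exact, by Theorem 6) | Each helper decoded (upper bound (11)) |
|---|---|---|
| 2 | 7 | 4 |
| 3 | 6.5 | 1.31 |
| 4 | 6.27 | none |
| $\to\infty$ | 5.67 | none |

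For perfect secrecy, take $h=0.45$, $P=1$, $Q=20$ and $g=1$. Condition (2) holds for every $m$. By Theorem 4, the sum capacity is $0.468$ bit for every $m\ge2$. The individual secrecy sum capacity of the data users is only $0.232$ bit [5]. With $m=100$, Theorem 3 limits unaligned codes to $0.287$ bit.

The advantage of alignment is unbounded. Let $g=1$, $h=1-\eta$, $P=\eta/2$ and $Q=2/\eta$, with $\eta\le1/2$. Theorem 1 applies for every $m$ and gives a perfect secrecy sum-rate asymptotic to $\eta/4$ as $\eta\to0$. As $m\to\infty$, the bound of Theorem 3 tends to $C(P)-C(hP)$, which is asymptotic to $\eta^2/4$.

For $g=1$, condition (2) can be written as
$$C(hQ)\le\frac12\log\Big(\frac1m+\frac Q{1+P}\Big).$$
The left side is the rate that one helper needs to saturate the wire-tapper's channel. The right side is the lattice rate for decoding a sum of $m$ codewords [14], [15]. Theorem 6 shows that, when $hQ\ge2$, the term $1/m$ in this condition is a property of the secrecy problem and cannot be improved by other codes.

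## VII. Conclusions

We have studied the degraded GMAC-WT between its collective and individual secrecy measures. For equal-power helpers with $hQ\ge2$ and $1\le g\le m/2$, condition (2) determines exactly when the trusted-helper sum-rate expression survives the compromise of $t$ unknown users at every secrecy level. Under that condition, lattice jamming achieves the sum capacity for $P\ge1$, and the perfect secrecy capacity region when every $P_k\ge1$.

Several cases remain open. When (2) fails we prove a strict loss at $\delta_0$, but we do not determine the capacity, and we do not claim that (2) is necessary for $\delta=1$ alone. The necessity proof also does not cover $hQ<2$ or $g>m/2$.
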